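# Accuracy versus Effort for a Multi-rotor UAV Tracking Partially Known Trajectories: A Staircase Law at Fine Tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much rotational effort a multi-rotor unmanned aerial vehicle (UAV) must spend to stay near a trajectory that is revealed only through its current position. The reference is merely continuous. It lies within a known distance $r$ of some unknown flight with bounded effort and with thrust between two positive bounds. Both flights start from hover, the UAV has a fixed thrust margin, heading is free, and $r$ is small. The UAV must keep its error below $Kr$ across the thrust axis and below a sufficiently large fixed multiple of $r$ along it. Let $\Lambda$ be the ratio of the effort ceiling to an allowance for idle effort. For $2N+2<K<2N+4$ with $N\ge1$, and for large $\Lambda$, the best worst-case ratio of causal to clairvoyant $L^p$ effort has exact order $\Lambda^{(1-1/(4p))/N}$. For $K<4$ no finite ratio exists. One finite-dimensional geometric controller attains this order for all $p\in[1,\infty]$ without any derivative of the reference. The lower bound also applies to controllers that are given all derivatives.

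## 1 Introduction

Geometric controllers for multi-rotor UAVs [1] use several derivatives of the desired position. These are available when the trajectory is planned in advance, for example by minimizing snap [2]. They are unavailable when the UAV follows a non-cooperative vehicle.

Kumar, Roy and Sujit [3] treat this second situation by adding filters to the geometric controller while keeping the thrust positive. Assuming four bounded derivatives of the reference, they obtain an ultimate error bound that decreases as the filters become faster. They leave references with unbounded derivatives as an open problem. High-gain observers serve a similar purpose in [4]. More recent designs give global tracking under thrust and moment limits when the derivatives are supplied [5], and practical tracking of smooth references through free fall [6].

These results do not say what partial knowledge costs. A fast filter reacts to every small irregularity of the reference, whereas a planner who knows the whole trajectory can fly smoothly past it. Differentiators can be tuned optimally to noise when a derivative bound is known [7, 8]. Funnel control [9] enforces an error bound without knowing one, but does not compare its effort with the least possible. Competitive and online control [10, 11] do compare with benchmarks chosen in hindsight, but through summed costs rather than a hard error constraint.

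This paper asks the following question. If a clairvoyant UAV can stay within $r$ of the reference, how much more effort does a causal UAV need to stay within $Kr$? One might expect a constant factor once $K$ is large. This is false for every $K$.

The results concern flights from hover, with free heading and a small tolerance $r$. The contributions are as follows.

- The optimal effort ratio is found up to constants for every lateral tube width $K$ that is not an even integer. Its exponent is a staircase function of $K$. For peak effort the ratio has order $\Lambda$ when $4<K<6$, order $\Lambda^{1/2}$ when $6<K<8$, order $\Lambda^{1/3}$ when $8<K<10$, and so on.
- The derivative bounds of [3] are replaced by the existence of one feasible flight near the reference. That flight may flip and may have discontinuous thrust. The reference may be nowhere differentiable.
- The upper bound is attained by a hybrid controller on $\mathrm{SO}(3)$ with saturated positive thrust. It measures only the position error, the attitude and the angular velocity.
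- The lower bound covers all causal controllers. Supplying the missing derivatives therefore cannot improve the order of the ratio.

Several ingredients are known. Raising a gain when an error threshold is crossed appears in [12, 13]. Common Lyapunov functions for integrator chains with varying gains are standard in observer theory [14]. A penalty for adapting to unknown smoothness is familiar in statistics [15]. To my knowledge the staircase law is new, as are the offset mechanism and the comparison argument that attain it.

Section 2 formulates the problem, and Section 3 constructs the controller. Section 4 proves both bounds, and Section 5 concludes. Three lemmas are proved in the Appendix.

## 2 Problem Formulation and Preliminaries

### 2.1 Notations

The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$. The Euclidean norm and its induced norm are written $\|\cdot\|$, and $\hat\Omega v=\Omega\times v$. The norm of $L^p(0,T)$ is $\|\cdot\|_{p,T}$, with $1/\infty=0$. The function $\operatorname{sat}$ clips a real number to $[-1,1]$. Put
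$$\theta_p=1-\frac1{4p}.$$

### 2.2 Multi-rotor Dynamics

The model is that of [1, 3]:
$$\dot x=v,\qquad m\dot v=mge_3-fn,\qquad \dot R=R\hat\Omega,\qquad J\dot\Omega=-\Omega\times J\Omega+M, \tag{1}$$
where $n=Re_3$ is the thrust axis. A *flight* is a solution on $[0,\infty)$ with bounded measurable thrust $f$ and locally integrable moment $M$. It *starts from hover* if $v(0)=0$, $R(0)=I$ and $\Omega(0)=0$. Its *effort* is
$$E=\|\dot\Omega\|+\|\Omega\|^2.$$
Up to factors depending on $J$, this equals $\|M\|+\|\Omega\|^2$.

Every flight satisfies $\|\ddot n\|\le E$ and $\|\dot n\|^2\le E$. Hence, on any interval $W$ of length $h$,
$$\sup_W\|\dot n\|\le\Big(\frac1h\int_WE\Big)^{1/2}+\int_WE. \tag{2}$$

### 2.3 Control Objective

Fix thrust bounds $0<\alpha_-\le1<\alpha_+$ and a margin $0<\delta<\alpha_-$. Put $F_-=\alpha_--\delta$ and $F_+=\alpha_++\delta$. The designer also knows a tolerance $r>0$, an effort ceiling $\tau_1$, and an idle allowance $\tau_0\in(0,\tau_1]$. Write $\Lambda=\tau_1/\tau_0$.

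**Assumption 1.** The reference $x_d:[0,\infty)\to\mathbb R^3$ is continuous and has a *witness*. This is a flight, marked by stars, that starts from hover and satisfies
$$\|x^*-x_d\|\le r,\qquad \alpha_-mg\le f^*\le\alpha_+mg,\qquad E^*\le\tau_1 .$$

The controller does not know any witness. A witness can be read as the plan of a clairvoyant UAV. It can also be read as a true target, of which $x_d$ is a noisy measurement.

A *causal controller* assigns to each such reference a flight that starts from hover at $x_d(0)$ and has $F_-mg\le f\le F_+mg$. References that agree on $[0,t]$ must produce flights that agree on $[0,t]$. Its memory and regularity are unrestricted.

Let $e_x=x_d-x$, and fix an axial width $K_a>0$. The objective is to ensure
$$\|n\times e_x\|\le Kr,\qquad |n^Te_x|\le K_ar\qquad\text{for all }t\ge0, \tag{3}$$
$$\|E\|_{p,T}\le Q\,\|E^*\|_{p,T}+\tau_0T^{1/p}\qquad\text{for all }T>0, \tag{4}$$
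for every reference and every one of its witnesses. Let $Q_p(K)$ be the infimum of the numbers $Q\ge0$ for which a causal controller achieves this, with $\inf\emptyset=\infty$.

The tube (3) separates the directions governed by the moment from the direction governed by the thrust. Spherical tubes are discussed in Remark 2.

From now on the units of mass, length and time are $m$, $r$ and $\sqrt{r/g}$, so that $m=r=g=1$. This changes neither $Q_p$ nor $\Lambda$. A smallness condition on $\tau_1$ in these units is a smallness condition on $r\tau_1/g$ in the original ones.

## 3 Control Design

The controller has a thrust loop, a moment loop with variable bandwidth $\lambda$, and a supervisor. The supervisor sets $\lambda$ and an offset $o\in\mathbb R^2$. Fix an integer $N\ge1$ and a slack $\eta\in(0,1]$.

### 3.1 Thrust Controller

Put
$$a=\frac{F_++F_-}2,\qquad U=\frac{F_+-F_-}2,\qquad \kappa=\frac{\delta}{8U+28},\qquad K_0=\frac{2U+7}{\kappa}.$$
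With the axial error $y_a=n^Te_x$, the thrust is
$$f=a-U\operatorname{sat}\big((1+\kappa)y_a-\zeta\big),\qquad \dot\zeta=y_a-\zeta,\qquad \zeta(0)=0. \tag{5}$$
Thus $f\in[F_-,F_+]$ at all times.

### 3.2 Moment Controller

Let $\Pi$ consist of the first two rows of $R^T$. Define
$$Y=\Pi(n\times e_x),\qquad y=Y-o .$$
Then $\|Y\|=\|n\times e_x\|$. A prime denotes the scaled derivative $\lambda^{-1}d/dt$.

Let $A(f)$ be the $4\times4$ matrix with superdiagonal $(1,f,1)$ and zeros elsewhere, and let $b=(0,0,0,1)^T$. These matrices act on vectors whose entries lie in $\mathbb R^2$. The compensator has state $\chi=(\xi_1,\dots,\xi_4,q)$, initially zero, and dynamics
$$\begin{aligned}
\xi'&=A(f)\xi+bu+l\,(y-\xi_1), & q'&=\xi_2+\mu y,\\
u&=-\nu^4kz, & z&=(q,\ \xi_2/\nu,\ \xi_3/\nu^2,\ \xi_4/\nu^3).
\end{aligned} \tag{6}$$
The row $k$, the column $l$, the gains $\mu,\nu$ and a threshold $B$ are provided by Lemma 2. The moment is
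$$M=\Omega\times J\Omega+\lambda^4J\,(u_1,u_2,0)^T. \tag{7}$$
Consequently $\Omega_3\equiv0$ and $(\dot\Omega_1,\dot\Omega_2)=\lambda^4u$.

### 3.3 Bandwidth and Offset Supervisor

Initially $\lambda=\lambda_0$ and $o=0$. An *alarm* occurs when one of the inequalities
$$\|y\|<2+\eta,\qquad \|\chi\|<B,\qquad \|\Omega\|<\lambda^2 \tag{8}$$
becomes an equality. The supervisor then resets
$$\lambda^+=\min(\rho\lambda,\lambda_1),\qquad o^+=Y,\qquad \chi^+=0. \tag{9}$$
Between alarms it first removes the offset, and only afterwards lowers the bandwidth:
$$(\dot o,\dot\lambda)=\begin{cases}\big(-\lambda o/(G\|o\|),\ 0\big),&o\ne0,\\ \big(0,\ -\lambda^2/G\big),&o=0,\ \lambda>\lambda_0,\\ (0,0),&o=0,\ \lambda=\lambda_0.\end{cases} \tag{10}$$

### 3.4 Choice of Parameters

Let $C_1=1+\max\{\|u\|:\|\chi\|\le B\}$. By (7) and (8),
$$E\le C_1\lambda^4. \tag{11}$$
The remaining parameters are
$$\begin{gathered}\bar D=3N+K_0+5,\qquad G=G_0\bar D,\\ \lambda_0=(\tau_0/C_1)^{1/4},\qquad \lambda_1=G^2\tau_1^{1/4},\qquad \rho=G\,(C_1\Lambda)^{1/(4N)}.\end{gathered} \tag{12}$$
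Here $G_0\ge1$ is a large constant depending only on $\alpha_\pm,\delta,\eta$. No parameter depends on $p$.

**Remark 1.** At an alarm the controller accepts the current error as its new set point. The faster loop therefore starts from zero measured error. As a result, the errors of successive alarms add up, and no overshoot factor is applied to them repeatedly.

## 4 Theoretical Analysis

Fix a reference and any one of its witnesses. Extend both flights to negative times by hovering, and put $\lambda=\lambda_0$ there. The relative position $D=x^*-x$ satisfies
$$\ddot D=fn-f^*n^*,\qquad \|e_x-D\|\le1 .$$

### 4.1 Axial Error System

The variables $s_1=n^TD$ and $s_2=n^T\dot D-\dot n^TD$ obey
$$\dot s_1=s_2+\Delta_1,\qquad \dot s_2=f-a+\Delta_2,\qquad |y_a-s_1|\le1, \tag{13}$$
where $\Delta_1=2\dot n^TD$ and $\Delta_2=a-f^*n^Tn^*-\ddot n^TD$. Initially $|s_1|\le1$ and $s_2=0$.

### 4.2 Lateral Error System

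The witness thrust is unknown and cannot be differentiated. It is eliminated by the variables
$$L=n^*\times D,\qquad V=n^*\times\dot D-\dot n^*\times D,\qquad S=n^*\times n .$$
Direct differentiation gives
$$\dot L=V+2\dot n^*\times D,\qquad \dot V=fS-\ddot n^*\times D,\qquad \ddot S=n^*\times\ddot n+2\dot n^*\times\dot n+\ddot n^*\times n. \tag{14}$$

Since $\Omega_3=0$, we have $n\times\dot n=R\Omega$. Therefore $\|\dot n\|=\|\Omega\|$ and $\Pi(n\times\ddot n)=\lambda^4u$. Define
$$X=\big(\Pi L-o,\ \ \lambda^{-1}\Pi V,\ \ \lambda^{-2}\Pi S,\ \ \lambda^{-3}\Pi\dot S\big),\qquad w=Y-\Pi L .$$
Between alarms,
$$X'=A(f)X+bu+d,\qquad y=X_1+w,\qquad \|w\|\le1+\|n-n^*\|\,\|D\|, \tag{15}$$
where
$$\begin{aligned}
d_1&=\lambda^{-1}\big[\dot\Pi L+2\Pi(\dot n^*\times D)-\dot o\big],\\
d_2&=\lambda^{-2}\big[\dot\Pi V-\Pi(\ddot n^*\times D)\big]-\dot\lambda\lambda^{-2}X_2,\\
d_3&=\lambda^{-3}\dot\Pi S-2\dot\lambda\lambda^{-2}X_3,\\
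d_4&=\lambda^{-4}\big[\dot\Pi\dot S+\Pi\big((n^*-n)\times\ddot n+2\dot n^*\times\dot n+\ddot n^*\times n\big)\big]-3\dot\lambda\lambda^{-2}X_4 .
\end{aligned} \tag{16}$$
Note also that $\|\dot\Pi\|\le\|\Omega\|$.

### 4.3 Accuracy and Effort Analysis

Three lemmas are needed. The first concerns the thrust loop.

**Lemma 1.** If $|\Delta_1|\le1$ and $|\Delta_2|\le U-\delta/2$ on $[0,T]$, then (5) and (13) imply $|y_a|\le K_0$ on $[0,T]$.

*Proof.* See Appendix A.1.

The second says that the moment loop can be made almost free of overshoot.

**Lemma 2.** There are $k,l,\mu,\nu$ and $B\ge1$, depending only on $F_\pm$ and $\eta$, such that the linear system formed by (6) and
$$X'=A(f)X+bu,\qquad y=X_1+w$$
has the following properties, uniformly over measurable $f$ with values in $[F_-,F_+]$.

1. It is uniformly exponentially stable when $w=0$.
2. Suppose $\|w\|\le1$, $\|X_1(0)\|\le1$, and all other states start at zero. Then $\|y\|\le2+\eta/2$ and $\|\chi\|\le B/2$ for all time.

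*Proof.* See Appendix A.2.

The third says that two gentle flights that stay close have nearly parallel thrust axes.

**Lemma 3.** Let $W$ be an interval of length $h\ge1$ on which $\|D\|\le\bar D$ and $f\in[F_-,F_+]$. Suppose $\int_WE$ and $\int_WE^*$ are at most $16C_1h^{-3}$. Then on $W$
$$\|V\|\le C\bar Dh^{-1},\qquad \|S\|\le C\bar Dh^{-2},\qquad \|\dot S\|\le C\bar Dh^{-3},$$
where $C$ depends only on $F_\pm$ and $C_1$.

*Proof.* See Appendix A.3.

**Theorem 1.** There is $C=C(\alpha_\pm,\delta,\eta)$ with the following property. Let $N\ge1$ and $\tau_1\le(CN)^{-12}$. For every reference satisfying Assumption 1, the controller (5)–(12) produces a flight with finitely many alarms on bounded intervals, and
$$\|n\times e_x\|\le(2+\eta)(N+1),\qquad |n^Te_x|\le K_0,\qquad E\le CN^8\tau_1 .$$
Moreover, for every witness, every $T>0$ and every $p\in[1,\infty]$,
$$\|E\|_{p,T}\le CN^9\Lambda^{\theta_p/N}\|E^*\|_{p,T}+\tau_0T^{1/p}. \tag{17}$$

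*Proof.* In Steps 1–3, $C$ denotes constants that depend only on $\alpha_\pm,\delta,\eta$ and not on $G_0$. Thus $C\bar D/G=C/G_0$ can be made as small as needed. The constant of the theorem is chosen after $G_0$, so that $\tau_1\le G^{-12}$. Hence $\lambda\le\lambda_1\le1/G$.

Until the end of Step 3 we work on an initial time interval that contains finitely many alarms and on which $\|D\|\le\bar D$.

**Step 1: the axial error.** By (11), Lemma 3 applies to every window of length $1/\lambda_1$. It gives $\|S\|\le C\bar D/G^2<1$. So $n^Tn^*$ never vanishes, and it is positive because it starts at $1$. It follows that
$$\|n-n^*\|\le\sqrt2\,\|S\|\le\tfrac12 . \tag{18}$$

Since $|a-f^*|\le U-\delta$, we obtain
$$|\Delta_1|\le2\bar D/G^2,\qquad |\Delta_2|\le U-\delta+C\bar D/G^2 .$$
For large $G_0$, Lemma 1 gives $|n^Te_x|\le K_0$.

**Step 2: every alarm certifies effort by the witness.** Let $t_1<t_2<\cdots$ be the alarm times, put $t_0=0$, and set $h_i=G/\lambda(t_i^-)$. We claim that some $\sigma_i\in[t_{i-1},t_i]$ satisfies
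$$\int_{\sigma_i-h_i}^{\sigma_i}E^*>h_i^{-3}. \tag{19}$$
Because $E^*\le\tau_1$, the claim together with (9) and (12) implies
$$\lambda(t_i^-)<G\tau_1^{1/4},\qquad \lambda(t_i^+)\ge G\lambda(t_i^-). \tag{20}$$
In particular, all inequalities in (8) are strict after the reset.

We prove the claim by induction on $i$. Suppose it holds for the earlier alarms, but
$$\int_{t-h_i}^{t}E^*\le h_i^{-3}\qquad\text{for all }t\in[t_{i-1},t_i]. \tag{21}$$
On this interval $\lambda$ is nonincreasing, so $\lambda\ge G/h_i$. Values at its endpoints are understood as limits from inside.

*Bounds along the interval.* The quantity $1/\lambda$ grows at rate at most $1/G$ and only jumps down. Hence
$$\lambda(t')\le2\lambda(t)\qquad\text{whenever }t-1/\lambda(t)\le t'\le t. \tag{22}$$
By (11), (21) and (22), Lemma 3 applies to $[t-1/\lambda(t),t]$ for each $t\in[t_{i-1},t_i]$. Together with (2) and (18), it yields
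$$\|V\|\le C\bar D\lambda,\qquad \|S\|+\|n-n^*\|\le C\bar D\lambda^2,\qquad \|\dot S\|\le C\bar D\lambda^3,\qquad \|\dot n^*\|\le2\lambda^2/G^2. \tag{23}$$

Insert these bounds in (15) and (16). Use $\|\Omega\|\le\lambda^2$, $\|\ddot n\|\le C_1\lambda^4$, $\lambda\le1/G$ and (10). The result is
$$\|w\|\le1+C/G_0,\qquad \|d\|\le C/G_0+2\lambda^{-4}E^* .$$
An interval of scaled length at most one has real length at most $h_i/G$. By (21), the integral of $\lambda^{-4}E^*$ over it, in scaled time, is at most $(h_i/G)^3h_i^{-3}=G^{-3}$. So the integral of $\|d\|$ over any such interval is at most $C/G_0$.

*The initial state.* At $t_{i-1}$ we have $y=0$ and $\chi=0$, and hence $X_1=-w$. If $i=1$, the other components of $X$ vanish.

If $i>1$, put $h=G/\lambda(t_{i-1}^+)$. Then $h\le h_i$, and the induction hypothesis (20) gives $h\le1/\lambda(t_{i-1}^-)$. By (11), (21) and (22), Lemma 3 applies to $[t_{i-1}-h,t_{i-1}]$. It gives $\|X_j(t_{i-1})\|\le C/G_0$ for $j=2,3,4$.

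*The contradiction.* Regard $f$, $w$ and $d$ as given signals, and split the solution of the linear system (6), (15) into two parts. The first is generated by $w$ and the initial value of $X_1$. It is bounded by Lemma 2(2), scaled by $1+C/G_0$. The second is generated by $d$ and the initial values of $X_2,X_3,X_4$. By Lemma 2(1) and variation of constants, it is at most $C/G_0$. Therefore, on $[t_{i-1},t_i]$,
$$\|y\|\le2+\eta/2+C/G_0,\qquad \|\chi\|\le B/2+C/G_0 .$$

Finally, $n^*\times\dot n=\dot S-\dot n^*\times n$, and (18) gives $\|n^*\times\dot n\|\ge\|\dot n\|/2$. So (23) implies $\|\Omega\|\le C\lambda^2/G_0$. For large $G_0$, all three inequalities (8) are strict at $t_i^-$. This contradicts the alarm and proves (19).

**Step 3: the lateral error and global existence.** Each alarm moves $o$ by at most $2+\eta$, and $\lambda$ does not decrease while $o\ne0$. Suppose $N$ alarms have occurred since $o$ was last zero. Then
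$$\lambda\ge\min(\rho^N\lambda_0,\lambda_1)\ge G\tau_1^{1/4}.$$
By (20), no further alarm can occur until $o$ has returned to zero. Hence
$$\|o\|\le(2+\eta)N,\qquad \|Y\|\le(2+\eta)(N+1).$$

With Step 1 this gives $\|D\|\le3(N+1)+K_0+1=\bar D-1$. By continuity, the working assumption $\|D\|\le\bar D$ never fails.

Each alarm raises $\ln\lambda$ by at least $\ln G$, while $\ln\lambda$ is bounded and decreases at a bounded rate. So alarms cannot accumulate. Between alarms, (10) is solved explicitly. The other equations are locally Lipschitz in the state, and their solutions are bounded on bounded intervals. The flight therefore exists for all time, and (11) gives $E\le C_1G^8\tau_1$.

**Step 4: the effort.** Let $p<\infty$, and consider the alarms up to time $T$. By (19) and Hölder's inequality, the windows $W_i=[\sigma_i-h_i,\sigma_i]$ satisfy
$$\int_{W_i}(E^*)^p\ge h_i^{1-4p}.$$
Select a disjoint subfamily greedily, taking the shortest windows first. Every window then meets a selected window that is no longer than itself.

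Fix a selected window of length $h$ and an integer $j\ge0$. Consider the windows that meet it and have $2^jh\le h_i<2^{j+1}h$. Their right endpoints lie in an interval of length $3\cdot2^jh$.

Just after any of the corresponding alarms, (20) gives $G/\lambda\le h_i/G\le2^{j-1}h$. Since $G/\lambda$ grows at rate at most one, these alarms are at least $2^{j-1}h$ apart. For three of them, $i<i'<i''$, we get
$$\sigma_{i''}\ge t_{i'}\ge\sigma_i+2^{j-1}h .$$
So there are at most $14$ such windows. Summing over $j$, with $14\sum_j2^{-3j}=16$, and then over the selected windows gives
$$\sum_ih_i^{1-4p}\le16\int_0^T(E^*)^p. \tag{24}$$

After alarm $i$ the bandwidth is $\lambda^+\le\rho G/h_i$. It is held for at most $3NG/\lambda^+$ time units and then decays according to (10). Until the next alarm or the return to $\lambda_0$, it contributes at most $4NG(\lambda^+)^{4p-1}$ to $\int\lambda^{4p}$. By (24),
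$$\int_0^T\lambda^{4p}\le\lambda_0^{4p}T+64NG(\rho G)^{4p-1}\int_0^T(E^*)^p .$$
Taking $p$-th roots and using (11) and (12), we obtain
$$\|E\|_{p,T}\le\tau_0T^{1/p}+64C_1^2NG^8\Lambda^{\theta_p/N}\|E^*\|_{p,T}.$$
Since $G$ is at most a constant times $N$, this is (17). The case $p=\infty$ follows by letting $p\to\infty$. ∎

The next theorem shows that the exponent in (17) cannot be improved.

**Theorem 2.** Let $\eta\in(0,1]$. There are $c,C>0$, depending only on $\alpha_\pm,\delta,\eta,K_a$, with the following property. Let $N\ge0$ be an integer, and suppose
$$K\le2N+4-\eta,\qquad \tau_1\le c,\qquad \Lambda\ge C\,16^N .$$
Then for every $p\in[1,\infty]$ we have $Q_p(K)=\infty$ if $N=0$, and $Q_p(K)\ge cN^{-1}\Lambda^{\theta_p/N}$ if $N\ge1$.

*Proof.* Suppose a causal controller achieves (3) and (4) with a finite $Q$. Put $\beta=4\theta_p$. The reference will climb a staircase with rapidly shrinking treads, and it may stop on any tread.

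**Step 1: references and witnesses.** In this proof let $h_j=h_0\rho^{-j}$ for $0\le j\le N$, where $\rho\ge2$ and $h_N\ge1$ are chosen below. Put $t_0=0$ and $t_{j+1}=t_j+h_j$, and let $0<\varepsilon\le h_N/4$.

For $0\le i\le N+1$, define a $C^\infty$ reference $x_d^i$ on the $e_1$-axis. For each $j\le i$ its coordinate rises monotonically from $2j$ to $2j+2$ during $[t_j,t_j+\varepsilon]$. It is constant elsewhere.

Its witness is $x^*=\phi e_1$, with $\phi(0)=1$. For each $j<i$, the function $\phi$ rises from $2j+1$ to $2j+3$ during the middle half of $[t_j,t_{j+1}]$, following a rescaled fixed smooth monotone profile. It is constant elsewhere. Then $\|x^*-x_d^i\|\le1$.

This motion is flown with $f^*=(1+\ddot\phi^2)^{1/2}$ and a rotation about $e_2$ by the angle $-\arctan\ddot\phi$. On $[t_j,t_{j+1}]$ we have $|\ddot\phi|\le C_2h_j^{-2}$ and $E^*\le C_2h_j^{-4}$, for an absolute constant $C_2\ge1$.

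Choose
$$\sigma=\frac{\eta}{2(F_++K_a)},\qquad h_0^4=\frac{\sigma}{12\tau_0},\qquad \rho^{4N}=\frac{\sigma\Lambda}{12C_2}\quad\text{if }N\ge1,$$
and take $\rho=2$ if $N=0$. With $C=12C_2/\sigma$, the hypotheses give $\rho\ge2$ and $h_N^4\ge C_2/\tau_1$. For small $c$, all the witnesses therefore satisfy Assumption 1.

Put $T=3h_0$. The witness of $x_d^0$ has zero effort. For $i\ge1$, the witness of $x_d^i$ has $\|E^*\|_{p,T}\le2C_2h_{i-1}^{-\beta}$.

**Step 2: causality limits the response.** Apply the controller to $x_d^{N+1}$. For $i\le N$, this reference agrees with $x_d^i$ on $[0,t_{i+1}]$. So the effort on that interval obeys the bound (4) for $x_d^i$. By Hölder's inequality,
$$h_i^3\int_{t_i}^{t_{i+1}}E\le2C_2Q\rho^{-\beta}\,\mathbf 1_{\{i\ge1\}}+3\tau_0h_0h_i^3 .$$
Summing over $i$ gives
$$\Sigma:=\sum_{i=0}^Nh_i^3\int_{t_i}^{t_{i+1}}E\le2C_2NQ\rho^{-\beta}+\frac\sigma2. \tag{25}$$

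**Step 3: the tube requires a response.** Let $t_f=t_{N+1}+\varepsilon$. The UAV starts from hover at the origin, and $\|\ddot n\|\le E$. Hence
$$|e_1^Tn(t_f)|\le\int_0^{t_f}(t_f-t)E\,dt,\qquad |e_1^Tx(t_f)|\le\frac{F_+}6\int_0^{t_f}(t_f-t)^3E\,dt .$$
On $[t_i,t_{i+1}]$ we have $t_f-t\le2h_i$. On $[t_{N+1},t_f]$, inequality (4) bounds $\int E$ independently of $\varepsilon$. Thus
$$|e_1^Tn(t_f)|\le2\Sigma+O(\varepsilon),\qquad |e_1^Tx(t_f)|\le2F_+\Sigma+O(\varepsilon).$$

At $t_f$ the reference is at $(2N+4)e_1$, while (3) gives $|e_1^Te_x|\le K+K_a|e_1^Tn|$. Therefore
$$\eta\le2(F_++K_a)\Sigma+O(\varepsilon).$$
Combine this with (25) and let $\varepsilon\to0$. We obtain $2C_2NQ\rho^{-\beta}\ge\sigma/2$. This is impossible for $N=0$. For $N\ge1$ it gives
$$Q\ge\frac{\sigma}{4C_2N}\Big(\frac{\sigma\Lambda}{12C_2}\Big)^{\theta_p/N}\ge\frac{\sigma^2}{48C_2^2N}\,\Lambda^{\theta_p/N}. \qquad ∎$$

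The references in this proof are smooth and flat at $t=0$, so their past determines all their current derivatives. Controllers with derivative feedforward are therefore covered.

The two theorems combine into the main result, which is stated in the original units.

**Theorem 3.** In the setting of Section 2.3, let $K_a\ge K_0$, let $N\ge1$, and let $2N+2<K<2N+4$. There are $c,C>0$, depending only on $\alpha_\pm,\delta,K,K_a$, such that whenever $r\tau_1/g\le c$ and $\Lambda\ge C$,
$$c\,\Lambda^{(1-\frac1{4p})/N}\le Q_p(K)\le C\,\Lambda^{(1-\frac1{4p})/N}\qquad\text{for all }p\in[1,\infty].$$
A single controller attains the upper bound for all $p$. If instead $K<4$, then $Q_p(K)=\infty$ under conditions of the same form.

*Proof.* Apply Theorem 1 with $\eta=\min\{1,K/(N+1)-2\}$ and Theorem 2 with $\eta=\min\{1,2N+4-K\}$. For $K<4$, use Theorem 2 with $N=0$. ∎

**Remark 2.** A ball of radius $Kr$ lies inside the tube (3) with $K_a=K$. For $K>K_0$, it contains the tube with widths $\sqrt{K^2-K_0^2}$ and $K_0$. So for spherical tubes with large $K$, the optimal exponent lies between $\theta_p/N$ and $\theta_p/(N-1)$, where $N=\lfloor K/2\rfloor-1$. It equals $\theta_p/N$ whenever $K^2>(2N+2)^2+K_0^2$.

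**Remark 3.** Lowering $\tau_1$ only removes references and witnesses. Hence Theorem 2 gives $Q_p(K)\to\infty$ as $\tau_0\to0$, for any fixed $K,K_a,r,\tau_1$. No fixed enlargement of the tube buys a constant effort ratio. Logarithmic losses in both quantities do suffice. For $\Lambda\ge3$, Theorem 1 with $\eta=1$ and $N=\lceil\ln\Lambda\rceil$ gives $K=O(\ln\Lambda)$ and $Q=O(\ln^9\Lambda)$, provided $r\tau_1/g\le(C\ln\Lambda)^{-12}$.

**Remark 4.** In [3], positive thrust serves to define the desired attitude. Here it is needed for the result itself. Suppose $\alpha_-=0$, $f\ge0$ and $p=\infty$, and suppose $Q$ is finite. Let the reference fall freely on $[0,T]$ and then follow the flight with $f^*=1$ and $n^*=-n(T)$. A witness can turn during the fall with $E^*=O(T^{-2})$, so (4) gives $E\le2\tau_0$ for large $T$. Then $n(T)^T\ddot e_x\ge1$ on an interval of length $(2\tau_0)^{-1/2}$, and $\|e_x\|\ge1/(32\tau_0)$ somewhere on it. This violates (3) when $\tau_0$ is small.

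**Remark 5.** The witnesses in Theorem 2 keep a constant heading, so the lower bound persists when heading is also prescribed. In Theorem 1, one may keep $R$ as an internal state and fly the attitude $R\exp(\psi\hat e_3)$, for any yaw motion $\psi$ with $\psi(0)=\dot\psi(0)=0$. The position is unchanged, and the effort is at most $2(E+|\ddot\psi|+\dot\psi^2)$. No optimality is claimed for such a yaw loop.

## 5 Conclusion

For flights from hover with positive thrust and a fine tolerance, this paper has determined the exact order of the effort needed to track a partially known trajectory. Each additional $2r$ of lateral room lets the controller raise its bandwidth in one more stage. Giving it the derivatives of the reference does not improve the order. The optimal controller needs no smoothness of the reference and no bound on its derivatives.

The constants are large and have not been optimized. The exponent at even integers $K\ge4$ is only bracketed by those of the neighboring steps. Arbitrary initial states, coarse tolerances, model uncertainty and an optimal treatment of heading remain open.

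## References

1. T. Lee, M. Leok, N. H. McClamroch. Geometric tracking control of a quadrotor UAV on SE(3). *IEEE Conference on Decision and Control*, 2010.
2. D. Mellinger, V. Kumar. Minimum snap trajectory generation and control for quadrotors. *IEEE International Conference on Robotics and Automation*, 2011.
3. Y. Kumar, S. B. Roy, P. B. Sujit. Geometric tracking control of a multi-rotor UAV for partially known trajectories. arXiv:2311.07331, 2023.
4. C. J. Boss, V. Srivastava, H. K. Khalil. Robust tracking of an unknown trajectory with a multi-rotor UAV: a high-gain observer approach. *American Control Conference*, 2020.
5. L. Martins, C. Cardeira, P. Oliveira. Robust global position and heading tracking on SE(3) via saturated hybrid feedback. arXiv:2603.18069, 2026.
6. I. J. Willebeek-LeMair, C. A. Woolsey. Practical complete tracking through gimbaled unidirectional actuation with application to multirotor UAVs. arXiv:2610.31962, 2026.
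7. L. K. Vasiljevic, H. K. Khalil. Error bounds in differentiation of noisy signals by high-gain observers. *Systems & Control Letters* 57, 2008.
8. R. Seeber, H. Haimovich. Optimal robust exact differentiation via linear adaptive techniques. *Automatica* 148, 2023. arXiv:2111.12638.
9. A. Ilchmann, E. P. Ryan, C. J. Sangwin. Tracking with prescribed transient behaviour. *ESAIM: Control, Optimisation and Calculus of Variations* 7, 2002.
10. G. Goel, B. Hassibi. Competitive control. *IEEE Transactions on Automatic Control* 68, 2023.
11. Y. Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.
12. D. E. Miller, E. J. Davison. An adaptive controller which provides an arbitrarily good transient and steady-state response. *IEEE Transactions on Automatic Control* 36, 1991.
13. J. H. Ahrens, H. K. Khalil. High-gain observers in the presence of measurement noise: a switched-gain approach. *Automatica* 45, 2009.
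14. J.-P. Gauthier, I. Kupka. *Deterministic Observation Theory and Applications*. Cambridge University Press, 2001.
15. O. V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35, 1990.

## Appendix A: Proof of Lemmas

### A.1 Lemma 1

Put $\sigma=s_1-\zeta-s_2$. Then
$$\dot\sigma=-\sigma+\Delta_1-(y_a-s_1)-\dot s_2 .$$
Since $|\sigma(0)|\le1$ and $|\dot s_2|\le2U$, we have $|\sigma|\le2U+2$.

Let $s=s_2+\kappa s_1$ and $Z=2U+5$. As $\kappa\le1$, the argument of the saturation in (5) differs from $s$ by at most $2U+4$. Thus $f-a=-U\operatorname{sign}s$ whenever $|s|\ge Z$.

Initially $|s|\le1$. As long as $|s|\le Z+1$, the equation $\dot s_1=-\kappa s_1+s+\Delta_1$ gives
$$\kappa|s_1|\le Z+2,\qquad \kappa|\dot s_1|\le2\kappa(Z+2)=\delta/2 .$$
Since $\dot s=f-a+\Delta_2+\kappa\dot s_1$, the quantity $|s|$ cannot increase while it lies in $[Z,Z+1]$. Hence $|s|\le Z$ throughout. It follows that $|s_1|\le(Z+1)/\kappa$ and $|y_a|\le(Z+2)/\kappa=K_0$. ∎

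### A.2 Lemma 2

*Choice of $k$ and $l$.* Any integrator chain whose gains, including the input gain, lie in a compact subset of $(0,\infty)$ has a linear feedback with a common strict quadratic Lyapunov function. This is clear for one integrator. To add an integrator, let $\sigma$ be the difference between the new state and the previous feedback. Add $\|\sigma\|^2$ to the Lyapunov function, and take the new input to be a large negative multiple of $\sigma$. Young's inequality absorbs the cross terms.

This gives $k$ such that the matrices $A(f)-bk$ have a common strict Lyapunov matrix $P$. Their transposes have the common Lyapunov matrix $P^{-1}$. Reversing the order of the coordinates turns these transposes into $A(f)-l(1,0,0,0)$, where $l=(k_4,k_3,k_2,k_1)^T$.

*Stability.* Put $\tilde X=X-\xi$ and $\sigma=X_1-q$. In the coordinates $(\tilde X,\sigma,z)$ we have $y=\sigma+z_1+w$ and
$$\begin{aligned}
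\tilde X'&=A(f)\tilde X-l(\tilde X_1+w),\\
\sigma'&=-\mu(\sigma+z_1+w)+\tilde X_2,\\
z'&=\nu\big(A(f)-bk\big)z+(\mu y,0,0,0)^T+(0,\ l_2/\nu,\ l_3/\nu^2,\ l_4/\nu^3)^T(\tilde X_1+w).
\end{aligned}$$
Below, $c$ and $C$ do not depend on $\mu,\nu\ge1$.

When $w=0$, the state $\tilde X$ decays exponentially. In the norm defined by $P$,
$$\|z\|_P'\le-c\nu\|z\|_P+C\mu(\|\sigma\|+\|z\|_P)+C\|\tilde X\|,$$
$$\|\sigma\|'\le-\mu\|\sigma\|+C\mu\|z\|_P+\|\tilde X\| .$$
For large $\nu/\mu$, the function $\|\sigma\|+\|z\|_P/(2C)$ therefore decays exponentially, up to an input proportional to $\|\tilde X\|$. This proves part 1.

*Gain.* Extend the solution of part 2 to negative times as a constant, with $w=-X_1(0)$ and $f=1$. This is a solution because $y=0$ there. By part 1 it is bounded on $\mathbb R$. Taking suprema over $\mathbb R$ in the three stable equations above gives
$$\sup\|\tilde X\|\le C,\qquad \sup\|z\|\le\frac C\nu\big(\mu\sup\|y\|+1\big),\qquad \sup\|\sigma\|\le1+\sup\|z\|+\frac C\mu .$$
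Hence
$$\sup\|y\|\le2+\frac C\mu+\frac{2C}\nu\big(\mu\sup\|y\|+1\big).$$
Choosing first $\mu$ and then $\nu$ large gives $\sup\|y\|\le2+\eta/2$. The same estimates bound $\chi$ uniformly, which defines $B$. ∎

### A.3 Lemma 3

Translate time so that $W=[0,h]$. By (2), both $\|\dot n\|$ and $\|\dot n^*\|$ are at most $Ch^{-2}$. Then (14) gives $\int_W\|\ddot S\|\le Ch^{-3}$. So the affine function $P(t)=S(0)+t\dot S(0)$ satisfies
$$\|S-P\|\le Ch^{-2},\qquad \|\dot S-\dot P\|\le Ch^{-3}.$$
Let $\bar P=\max_W\|P\|$, so that $\|\dot P\|\le2\bar P/h$.

By (14),
$$fS=\ddot L-2\frac{d}{dt}(\dot n^*\times D)+\ddot n^*\times D .$$
Take the inner product with $\varphi P$, where $\varphi(t)=(t/h)^2(1-t/h)^2$, and integrate by parts. The boundary terms vanish. Since $\|L\|\le\bar D$, we get
$$\Big|\int_W\varphi fP^TS\Big|\le C\bar D\bar P/h .$$

On the other hand, $f\ge F_->0$, and all norms on affine functions of $t/h$ are equivalent. Therefore
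$$\int_W\varphi fP^TS\ge ch\bar P^2-C\bar P/h .$$
Thus $\bar P\le C\bar Dh^{-2}$, which proves the bounds on $S$ and $\dot S$.

The first equation in (14) shows that the mean of $V$ over $W$ has norm at most $C\bar D/h$. The second gives $\int_W\|\dot V\|\le C\bar D/h$. Together they prove the bound on $V$. ∎
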